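\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sparse Matrix Multiplication in the MPC Model with Few Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Matrix Multiplication with Few Processors}
\institute{}
\maketitle

\begin{abstract}
With $d$ processors of $\Theta(n)$ memory, a dense $d\times n$ matrix and a dense $n\times d$ matrix can be multiplied in $O(1)$ MPC rounds once $n\ge d^2$. We ask whether large memory also trivializes the $d$-sparse product, in which the two $n\times n$ inputs and the requested part of the output have at most $d$ entries per row and column. For semiring algorithms it does not, even if all positions are known in advance. We prove the following worst-case bounds for such algorithms. The lower bounds hold for every large $d$ and infinitely many $n$, including $n$ of arbitrarily large polynomial size in $d$.
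\begin{enumerate}
\item With $p\le d^{2/3}/\log^8 d$ processors of $\Theta(nd/p)$ memory, the round complexity is $\Theta(\sqrt p)$, as it is for dense square matrices.
\item With $d$ processors,
\begin{enumerate}
\item a constant number of rounds is possible with $O(nd^{1/3})$ memory per processor, and requires $\Omega(nd^{1/3}/\log^4 d)$ memory;
\item if the memory is $\Theta(n)$, then $\Omega(d^{3/8}/\log^4 n)$ rounds are necessary and $O(\sqrt d)$ are sufficient.
\end{enumerate}
\item With $\Theta(nd/M)$ processors of $\Theta(M)$ memory, where $d^{3/2}\le M\le n^{1/\log d}$, the round complexity is $\Theta(\sqrt d)$.
\end{enumerate}
The hard instances are Ramanujan complexes and random induced subcomplexes of them. The main tool is a lemma that bounds the density of all subgraphs of a random induced subgraph.
\end{abstract}

\section{Introduction}
Consider the problem of computing $C=A\times B$ on processors whose combined memory is within a constant factor of the size of the problem. Joshi, Deshmukh, Chhabra and Gupta~\cite{JDCG} study two such problems of size $nd$ in the Massively Parallel Computation (MPC) model. One is the dense $(d,n,d)$ product of a $d\times n$ and an $n\times d$ matrix. It takes $O(\sqrt d+\log_d n)$ rounds on $n$ processors of $\Theta(d)$ memory, but only $O(\lceil d/\sqrt n\rceil)$ rounds on $d$ processors of $\Theta(n)$ memory. The other is the $d$-sparse product, which they treat in the first configuration only, with a bound of $O(d^{0.9})$ rounds. The related work in the low-bandwidth model~\cite{G22,G25,GSV} also uses $n$ processors. In this paper we consider the missing configuration:
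\begin{quote}
\emph{Does the $d$-sparse product also become easy when there are few processors with large memory and $n$ is much larger than $d$?}
\end{quote}

There is reason to expect that it does. Once the positions of the entries are known, a processor with $n\gg d^2$ words can collect a large neighbourhood in the instance. A block diagonal instance with blocks of size at most $n/d$ is solved in $O(1)$ rounds, however hard its blocks are for small processors. In a random instance, almost no requested entry has anything to be added up.

The earlier lower bounds that we know of do not settle the question. The classical argument~\cite{HK,ITT}, used for rounds in~\cite{PPRSU}, allows $O(M^{3/2})$ products per round on a processor with memory $M$. In our configuration this gives at most $d/\sqrt n$ rounds. The tight bounds of Pagh and St\"ockel~\cite{PSt} and of Pagh and Silvestri~\cite{PSi} restrict the total number of entries, but not the number in a row. Ballard et al.~\cite{B13} treat random matrices and assignments of work that do not depend on the positions. For known positions, Ballard et al.~\cite{B16} express the communication cost as a hypergraph partitioning problem, and Dinh et al.~\cite{Dinh} derive lower bounds from statistics of a given instance. What the question calls for is an arbitrarily large instance of degree $d$ that admits no good partition. We construct such instances.

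\subsection{MPC Model}
\label{sec:model}
In the MPC model~\cite{KSV} there are $p$ processors with a memory of $M$ words each. A processor starts a round with at most $M$ words and computes locally. It then keeps some words and sends at most $M$ words to other processors. The outputs must be in memory after the last round.

Our lower bounds concern \emph{semiring algorithms}. Such an algorithm may depend arbitrarily on the positions of the entries, but not on their values. A word holds one semiring element. Local computation consists of copying, adding and multiplying words and the constants $0$ and $1$, and the result must be correct over every commutative semiring. We do not charge for indices or for scratch space within a round. The algorithm may choose the initial placement of the inputs, with replication, and the final placement of the outputs. Methods that use subtraction, such as Strassen's, are outside this class.

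\subsection{Setup}
A \emph{$d$-sparse pattern} is a tripartite graph $G$ with parts $V_1,V_2,V_3$ of size $n$, in which every vertex has at most $d$ neighbours in each of the other two parts. For $i\in V_1$, $j\in V_2$ and $k\in V_3$, an edge $ij$ stands for an input $a_{ij}$, an edge $jk$ for an input $b_{jk}$, and an edge $ik$ for a requested output $c_{ik}$. The \emph{terms} $a_{ij}b_{jk}$ of the requested outputs correspond to the triangles of $G$. Throughout the paper, all processors know the pattern. We write
\[
g=nd/M ,
\]
so that about $g$ processors are needed to store the problem. Linear total memory, the setting of~\cite{JDCG}, means $p=\Theta(g)$. We write $\log$ for the logarithm to base $2$.

\subsection{Our Results}
All bounds below are for semiring algorithms. Each lower bound holds for every sufficiently large $d$ and, for every integer $\nu$ above an absolute constant, for some $n=d^{\Theta(\nu)}$. The lower bounds are the contribution of this paper. The upper bounds (Theorem~\ref{thm:upper}) are adaptations of known algorithms.

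\paragraph{Few processors:}
If $M\ge nd^{1/3}\log^8 d$, the round complexity is $\Theta(\lceil g^{3/2}/p\rceil)$ for every $p\ge g$ (Theorem~\ref{thm:few}). With linear total memory this is $\Theta(\sqrt p)$ for $p\le d^{2/3}/\log^8 d$. In this range no choice of a partition improves on the ordinary block algorithm by more than a constant factor in the worst case.

\paragraph{$d$ processors:}
The memory needed for $O(1)$ rounds is $nd^{1/3}$, up to a factor $O(\log^4 d)$ (Corollary~\ref{cor:const}). With $\Theta(n)$ memory we prove a lower bound of $\Omega(d^{3/8}/\log^4 n)$ rounds (Theorem~\ref{thm:d}). So the answer to our question is negative, and the sparse product is polynomially harder than the $(d,n,d)$ product of the same size. We do not determine the exponent in this configuration: the upper bound is $O(\sqrt d)$.

\paragraph{Many processors:}
With linear total memory and $d^{3/2}\le M\le n^{\delta}$, the round complexity lies between $\Omega(d^{1/2-O(\delta)})$ and $O(\sqrt d)$. It is $\Theta(\sqrt d)$ when $\delta\le 1/\log d$ (Theorem~\ref{thm:many}). Thus raising the local memory from $d^{3/2}$ to $n^{1/\log d}$ gains only a constant factor.

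\subsection{High-level Idea of Our Technique}
We need a pattern that has many triangles per edge, although every subgraph that fits in one processor has few triangles per edge. We start from a Ramanujan complex~\cite{LSV1,LSV2} with a prime parameter $q$. It has degree about $q^2$ and $q+1$ triangles on every edge, and the neighbourhood of each vertex is a projective plane. Eigenvalue methods have been used before to count the triangles spanned by vertex sets in these complexes~\cite{EGL,HLMOZ}. In our setting, they show that small edge sets have $O(\sqrt q)$ triangles per edge, which gives a lower bound of about $d^{1/4}$ rounds.

To go further, we keep each vertex with probability about $q^{-1/2}$. This lowers the degree to $q^{3/2}$ and leaves about $\sqrt q$ triangles per edge. We must then show that small edge sets now have only polylogarithmically many triangles per edge, although the algorithm picks them after seeing the sample. Lemma~\ref{lem:sample} provides this, and it applies to arbitrary graphs. Its proof combines the pinning argument of Montanari~\cite{Mon} and of Raghavendra and Tan~\cite{RT} with a union bound over short fingerprints, in the spirit of Kleitman and Winston~\cite{KW}. The result is the exponent $1/3$. As the lemma makes no spectral assumption, we can also apply it to the recent Szemer\'edi--Trotter theorem for prime fields~\cite{Lew,MX}, and this gives the exponent $3/8$.

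\section{Rounds and Triangles}
In this section we relate the number of rounds to the number of triangles in small subgraphs. Let $\tau(G)$ be the number of triangles of $G$. Let $\tau_G(m)$ be the largest number of triangles in a subgraph of $G$ with at most $m$ edges.

\subsection{What a Processor Can Do in One Round}
The first lemma is the standard counting argument~\cite{HK,ITT} in our model.

\begin{lemma}
\label{lem:count}
A semiring algorithm for a pattern $G$ on $p$ processors with memory $M$ takes at least $\tau(G)/(p\,\tau_G(3M))$ rounds.
\end{lemma}
\begin{proof}
Run the algorithm over the polynomials with coefficients in $\mathbb N$, with a separate variable for each input. To each processor and round we attach a set of edges. It contains the edge of every variable that the processor holds as a word at the start of the round. It also contains $ik$ whenever the processor keeps or sends a nonempty sum of terms of $c_{ik}$. Different outputs have no common term, so the set has at most $3M$ edges. It suffices to show that every triangle $ijk$ lies in one of these sets.

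Walk backwards through the computation from the output $c_{ik}$, staying on values that are sums of distinct terms of $c_{ik}$ and contain $a_{ij}b_{jk}$. There is no cancellation, so at an addition one summand is such a value. At a multiplication, either one factor is $1$ and we move to the other, or both factors are linear forms. In the second case the factors are $a_{ij}$ and $b_{jk}$, because no two terms of $c_{ik}$ share a variable. The walk cannot reach an input or a constant, so it ends at such a multiplication.

Consider the processor and round of this multiplication. The walk has passed through a word that this processor keeps or sends in this round, so $ik$ is in their set. A variable $x$ can be computed only as a copy of $x$, as $x+0$ or as $x\cdot1$. Hence $a_{ij}$ and $b_{jk}$ were held at the start of the round, and $ij$ and $jk$ are in the set too. \qed
\end{proof}

For a vertex set $U$ in a graph, let $e(U)$ be the number of edges inside $U$. For $\theta,\lambda\ge0$, we call the graph \emph{$(\theta,\lambda)$-thin} if
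\[
e(U)\le\theta|U|^2+\lambda|U|\qquad\text{for every vertex set }U .
\]
Subgraphs inherit this property. The \emph{link} of a vertex is the graph induced on its neighbours. The next lemma counts triangles along a degeneracy order, as is usual in triangle listing (cf.~\cite{CN}).

\begin{lemma}
\label{lem:thin}
If $G$ is $(\theta_0,\lambda_0)$-thin and every link of $G$ is $(\theta_1,\lambda_1)$-thin, then
\[
\tau_G(m)\le m\Bigl(2\theta_1\bigl(\sqrt{\theta_0m}+\lambda_0\bigr)+\lambda_1\Bigr).
\]
\end{lemma}
\begin{proof}
Let $F\subseteq G$ have at most $m$ edges. Suppose that a subgraph of $F$ has $u$ vertices and minimum degree $\delta\ge1$. Then $\delta u/2\le m$ and $\delta u/2\le\theta_0u^2+\lambda_0u$. These give $\delta^2\le4\theta_0m+2\lambda_0\delta$, and so $\delta\le\kappa:=2(\sqrt{\theta_0m}+\lambda_0)$.

By repeatedly removing a vertex of minimum degree, we order the vertices so that each $v$ has $k_v\le\kappa$ later neighbours in $F$. We have $\sum_vk_v\le m$. A triangle of $F$ with first vertex $v$ corresponds to an edge of the link of $v$ among these $k_v$ neighbours. There are at most $\theta_1k_v^2+\lambda_1k_v\le k_v(\theta_1\kappa+\lambda_1)$ such edges. Summing over $v$ proves the lemma. \qed
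\end{proof}

\subsection{Upper Bounds}
Assume $d\le M\le nd$ and $p\ge g$. A \emph{tile} is a set of triangles that together use $O(M)$ edges. We route through relay processors, as in~\cite{G25,GSV}.

\begin{lemma}
\label{lem:schedule}
If the triangles of a $d$-sparse pattern are partitioned into $T$ tiles, then $p$ processors with $O(M)$ memory can compute the product in $O(\lceil T/p\rceil)$ rounds.
\end{lemma}
\begin{proof}
Give every edge an owner, with $O(nd/p)=O(M)$ edges per processor. We process $p$ tiles at a time, one on each processor. A batch has $O(pM)$ pairs consisting of a tile and an edge that it uses. An edge lies in at most $d\le M$ triangles, hence in at most $M$ pairs. So we can greedily give each edge of the batch a relay, in such a way that every processor is the relay for $O(M)$ pairs.

The owners send each needed input once to its relay, and the relays send copies to the tiles. Each tile sends one partial sum per output edge to the relay of that edge. The relays add these sums and pass them to the owners, which update their totals. Every step moves $O(M)$ words per processor. \qed
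\end{proof}

\paragraph{Blocks:}
The first partition is the usual one into blocks (cf.~\cite{ITT,PSi}). Put $b=\lceil\sqrt g\rceil$, and split each of $V_1$ and $V_3$ into $b$ groups of at most $\lceil n/b\rceil$ vertices. Cut the requested outputs in each of the $b^2$ blocks into chunks of at most $M$ outputs. This needs at most $b^2+g$ chunks. The rows and columns of a chunk contain $O(nd/b)=O(bM)$ inputs, and each $j\in V_2$ is incident to at most $2d$ of them. Hence we can split $V_2$ into $O(b)$ groups that are incident to $O(M)$ of these inputs each. A chunk and a group define a tile, so there are $O(g^{3/2})$ tiles.

\paragraph{Clusters:}
The second partition is due to Gupta, Suomela and Vahidi~\cite{GSV}. Let $M\ge d^{3/2}$ and $h=\lfloor d^{3/2}\rfloor$. As long as the link of some $j\in V_2$ contains $h$ remaining output edges, remove $h$ of them as a chunk. There are $O(n/\sqrt d)$ chunks. Each meets at most $d$ rows and $d$ columns and so depends on at most $2d^2$ inputs. Splitting $V_2$ as before, we divide its triangles into $O(\sqrt d)$ sets that use $O(h)$ edges each. For every $j$, the remaining triangles through $j$ use at most $h+2d$ edges. In total we have $O(n)$ sets with $O(h)$ edges each. Merging $\lfloor M/h\rfloor$ sets at a time leaves $O(g\sqrt d)$ tiles.

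Lemma~\ref{lem:schedule} now gives the following bounds.

\begin{theorem}
\label{thm:upper}
Let $d\le M\le nd$ and $p\ge g=nd/M$. For every $d$-sparse pattern there is a semiring algorithm on $p$ processors with $O(M)$ memory that takes $O(\lceil g^{3/2}/p\rceil)$ rounds. If $M\ge d^{3/2}$, there is also one that takes $O(\lceil g\sqrt d/p\rceil)$ rounds.
\end{theorem}

\section{Sampling a Thin Graph}
If we keep each vertex with probability $\alpha$, we expect the average degree of a fixed subgraph to shrink by a factor $\alpha$. In this section we show that the parameter $\lambda$, which bounds all subgraphs at once, shrinks in the same way up to logarithmic factors.

\begin{lemma}
\label{lem:sample}
There is an absolute constant $c$ with the following property. Let $Y$ be a $(\theta,\lambda)$-thin graph on $N\ge3$ vertices, and let $S$ contain each vertex independently with probability $\alpha\in(0,1]$. Then, with probability at least $1-N^{-2}$, the induced graph $Y[S]$ is $\bigl(c\theta,\;c(1+\alpha\lambda)\log^4N\bigr)$-thin.
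\end{lemma}
\begin{proof}
Put
\[
\ell=\lceil\log N\rceil\ge2,\qquad \varepsilon=\frac1{2\ell},\qquad s_k=8\theta k+64\ell\alpha\lambda+10\ell^3 .
\]
Call a set $W$ of $k$ vertices \emph{robust} if $e(W\setminus Z)>s_kk$ for every $Z\subseteq W$ with $|Z|\le\varepsilon k$. A set with $k<16\ell^2$ vertices has $e(W)\le k^2/2\le s_kk$, so it is not robust. In Steps 1--3 we show, for each $k\ge16\ell^2$, that
\begin{equation}
\label{eq:robust}
\Pr[S\text{ contains a robust set of size }k]\le2\exp(-\varepsilon k/2).
\end{equation}
Step 4 derives the lemma from this.

\smallskip\noindent\emph{Step 1: pinning.}
Suppose that \eqref{eq:robust} fails for some $k\ge16\ell^2$. Define a distribution $P$ as follows. Draw $S$ conditioned on containing a robust set of size $k$, and let $W$ be the lexicographically first such set. Then draw $u_1,u_2,\ldots$ independently and uniformly from $W$.

Let $h_i=H(u_{i+1}\mid u_1,\ldots,u_i)$, with entropy measured in nats, so that $0\le h_i\le\ell$. The sequence $u_1,u_2,\ldots$ is exchangeable, and therefore
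\[
h_i-h_{i+1}=I(u_{i+1};u_{i+2}\mid u_1,\ldots,u_i).
\]
Sum this over $0\le i<m$, where $m=\lfloor k/(4\ell^2)\rfloor\ge k/(8\ell^2)$. Some term of the sum is at most $\ell/m$. Fix such an $i$, and write $f=(u_1,\ldots,u_i)$, $u=u_{i+1}$ and $u'=u_{i+2}$. Given $f$, the vertices $u$ and $u'$ have the same distribution, which we call $w_f$. Let $Q$ be the distribution of $(f,u,u')$ in which $f$ is drawn as under $P$, and $u,u'$ are then drawn independently from $w_f$. As distributions of $(f,u,u')$, they satisfy
\begin{equation}
\label{eq:kl}
\mathrm{KL}(P\,\|\,Q)=I(u;u'\mid f)\le8\ell^3/k .
\end{equation}

\smallskip\noindent\emph{Step 2: few predictable vertices are sampled.}
Put $x=\varepsilon k/(8\alpha)\ge1$. For each possible value of $f$, let
\[
Z_f=\{v: w_f(v)>1/x\}.
\]
This is a fixed family of at most $N^m\le\exp(\varepsilon k/2)$ sets, each of size at most $x$. For the unconditioned sample $S$, the size of $S\cap Z_f$ has mean at most $\varepsilon k/8$. By the Chernoff bound, it exceeds $\varepsilon k$ with probability at most $(\mathrm e/8)^{\varepsilon k}\le\exp(-\varepsilon k)$. So the probability that this happens for some set of the family is at most $\exp(-\varepsilon k/2)$.

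The event on which we conditioned has more than twice this probability. Hence, with $P$-probability at least $1/2$, we have $|W\cap Z_f|\le\varepsilon k$ for all $f$. Let $\mathcal A$ be the event that $u$ and $u'$ are adjacent and both lie outside $Z_f$. Given $S$ and $f$, the pair $(u,u')$ is uniform on $W\times W$. Since $W$ is robust,
\begin{equation}
\label{eq:P}
P(\mathcal A)\ge\frac12\cdot\frac{2s_kk}{k^2}=\frac{s_k}k .
\end{equation}

\smallskip\noindent\emph{Step 3: independent vertices are rarely adjacent.}
Fix $f$. Let $U$ contain each vertex $v\notin Z_f$ independently with probability $xw_f(v)\le1$. Then $\E|U|\le x$, $\E|U|^2\le x^2+x\le2x^2$ and $\E\,e(U)=\frac12x^2Q(\mathcal A\mid f)$. As $Y$ is thin, $\E\,e(U)\le2\theta x^2+\lambda x$. Averaging over $f$ gives
\begin{equation}
\label{eq:Q}
Q(\mathcal A)\le4\theta+\frac{2\lambda}x=4\theta+\frac{32\ell\alpha\lambda}k .
\end{equation}
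We apply the variational inequality $\E_P\,\varphi\le\mathrm{KL}(P\|Q)+\ln\E_Q\exp(\varphi)$ to the indicator $\varphi$ of $\mathcal A$. With \eqref{eq:kl} and \eqref{eq:Q}, it yields
\[
P(\mathcal A)\le\mathrm{KL}(P\|Q)+2Q(\mathcal A)\le\frac{8\ell^3+8\theta k+64\ell\alpha\lambda}k<\frac{s_k}k .
\]
This contradicts \eqref{eq:P}, so \eqref{eq:robust} holds.

\smallskip\noindent\emph{Step 4: from robust sets to all sets.}
The right side of \eqref{eq:robust} is at most $2\exp(-4\ell)\le2N^{-4}$. By a union bound over $k$, with probability at least $1-N^{-2}$ the set $S$ contains no robust set. Fix such an $S$, and write $\rho(W)=e(W)/|W|$ for nonempty $W\subseteq S$.

Let $|W|=k$. If $k<16\ell^2$, then $\rho(W)\le s_k$. Otherwise, choose $Z\subseteq W$ with $|Z|\le\varepsilon k$ and $e(W\setminus Z)\le s_kk$. Let $W'$ consist of $Z$ and a uniformly random half of $W\setminus Z$, rounded up. Every edge of $W$ that meets $Z$ lies in $W'$ with probability at least $1/2$. So some choice of $W'$ satisfies
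\[
e(W')\ge\frac{e(W)-s_kk}2,\qquad |W'|\le\frac{k+|Z|+1}2\le\Bigl(1+\frac1\ell\Bigr)\frac k2\le\frac{3k}4 .
\]
It follows that $\rho(W)\le s_k+(1+1/\ell)\rho(W')$. Repeat this with $W'$ until the size drops below $16\ell^2$. This takes at most $3\ell$ steps, and the sizes add up to at most $4k$. Since $(1+1/\ell)^{3\ell}<21$, we obtain
\[
\rho(W)\le21\bigl(32\theta k+(3\ell+1)(64\ell\alpha\lambda+10\ell^3)\bigr),
\]
which is the claimed bound. \qed
\end{proof}

\section{Multiplication with Few Processors}
In this section we construct the hard patterns, and then analyse them under two memory constraints.

\subsection{The Hard Patterns}
We use two results from the literature. The first is the existence of Ramanujan complexes of large injectivity radius.

\begin{fact}[\cite{LSV1,LSV2,LM,EGL}]
\label{fact:ram}
There are absolute constants $c_0>0$ and $\nu_0\ge1$ such that the following holds for every odd prime $q$ and integer $\nu\ge\nu_0$. Put $D=q^2+q+1$. There is a tripartite graph $X$ whose parts have the same size $N=\Theta(q^{8\nu})$, with these properties.
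\begin{enumerate}[(i)]
\item Every link is the point--line incidence graph of the projective plane over $\mathbb F_q$. In particular, each vertex has $D$ neighbours in each of the other parts, and $\tau(X)=ND(q+1)$.
\item Subsets $U$ and $U'$ of two different parts are joined by at most $D|U||U'|/N+3q\sqrt{|U||U'|}$ edges.
\item The complex formed by $X$ and its triangles is covered by a contractible two-dimensional simplicial complex. The covering map is injective on all balls of radius $r$, for an integer $r\ge\max\{2,c_0\log_qN\}$.
\end{enumerate}
\end{fact}

Here $X$ is the graph of the complex of Lubotzky, Samuels and Vishne~\cite{LSV2} for the field $\mathbb F_{q^\nu}$, which is a congruence quotient of the building of $\mathrm{PGL}_3(\mathbb F_q((y)))$. If the quotient is not tripartite, we take its tripartite threefold cover, as in~\cite{EGL}. The directed adjacency operator is normal, and by the Ramanujan property its nontrivial eigenvalues have modulus at most $3q$. Passing to the cover only multiplies eigenvalues by cube roots of unity. Thus (ii) is the expander mixing lemma. For the radius in (iii), see~\cite[Proposition~3.3]{LM} and~\cite[Corollary~5.2]{EGL}.

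The second result was proved by Lewko and, independently, by Miao and Xie.

\begin{fact}[\cite{Lew,MX}]
\label{fact:st}
For a prime $q$, any $x$ points and $y$ lines in $\mathbb F_q^2$ have $O((xy)^{2/3}+x+y+xy/q)$ incidences.
\end{fact}

\begin{lemma}
\label{lem:base}
The graph $X$ is $(D/N,3q)$-thin. For every $\lambda\in[1,\sqrt q\,]$, its links are $(O(\lambda^{-2}),O(\lambda))$-thin.
\end{lemma}
\begin{proof}
For the first claim, sum Fact~\ref{fact:ram}(ii) over the three pairs of parts. For the second, note that the line at infinity and its points add at most $x+y$ incidences to those in Fact~\ref{fact:st}. So $u$ vertices of a link span $O(u^{4/3}+u^2/q)$ edges. We have $1/q\le\lambda^{-2}$. Moreover, $u^{4/3}$ is at most $\lambda u$ if $u\le\lambda^3$, and at most $u^2/\lambda^2$ otherwise. \qed
\end{proof}

For $\lambda=\Theta(\sqrt q)$ the second claim also follows from the eigenvalue $\sqrt q$ of the incidence graph. Only Theorem~\ref{thm:d} uses other values of $\lambda$, and so only that theorem depends on Fact~\ref{fact:st}.

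\begin{lemma}
\label{lem:hard}
Let $d$ be sufficiently large, $d^{1/5}\le\lambda\le d^{1/3}$ and $\nu\ge\nu_0$. For some $n=d^{\Theta(\nu)}$ there is a $d$-sparse pattern $G$ such that, for all $m$,
\[
\tau(G)=\Omega\bigl(nd\sqrt{d/\lambda}\bigr),\qquad
\tau_G(m)=O\Bigl(m\bigl(\lambda^{-2}\sqrt{dm/n}+L^4\bigr)\Bigr).
\]
Here $L=\log d$ if $\lambda=d^{1/3}$, and $L=\log n$ otherwise.
\end{lemma}
\begin{proof}
Choose a prime $q$ with $\sqrt{d\lambda}\le q\le2\sqrt{d\lambda}$. Since $\lambda^3\le d$, we have $\lambda\le\sqrt q$. Take $X$ from Fact~\ref{fact:ram}, and put
\[
\alpha=\frac d{2D},\qquad n=\lceil2\alpha N\rceil .
\]
Then $1/q\le1/(24\lambda)\le\alpha\le1/(2\lambda)$. In particular, $n=d^{\Theta(\nu)}$, $\log N=O(\log n)$ and $D/N=O(d/n)$.

Let $S$ contain each vertex of $X$ independently with probability $\alpha$. Call a vertex \emph{bad} if it has more than $d$ sampled neighbours in one part, or if the sampled part of its link violates the conclusion of Lemma~\ref{lem:sample} for the parameters of Lemma~\ref{lem:base}. Let $G$ be the graph induced on the vertices of $S$ that are not bad. It satisfies the degree bound. As $\alpha\lambda\le1$, all its links are $(O(\lambda^{-2}),O(\log^4d))$-thin.

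Whether a vertex is bad is independent of whether it is sampled. By Lemma~\ref{lem:sample} and the Chernoff bound, it is bad with probability at most
\[
(2D)^{-2}+2\exp(-d/6)=\alpha^2/d^2+2\exp(-d/6)\le\alpha^2/6 .
\]
So a triangle of $X$ belongs to $G$ with probability at least $\alpha^3-3\alpha\cdot\alpha^2/6=\alpha^3/2$. Since $\tau(G)\le\tau(X)$ always holds, with probability at least $\alpha^3/4\ge q^{-3}/4$ we have
\[
\tau(G)\ge\tfrac14\alpha^3\tau(X)\ge\tfrac14(\alpha N)(\alpha D)(\alpha q)=\Omega\bigl(nd\sqrt{d/\lambda}\bigr).
\]
The probability that some part of $S$ has more than $n$ vertices is at most $3\exp(-\alpha N/3)$. The probability that $X[S]$ violates the conclusion of Lemma~\ref{lem:sample}, applied to the $(D/N,3q)$-thin graph $X$, is at most $(3N)^{-2}$. As $N=\Omega(q^8)$, these two probabilities add up to less than $q^{-3}/4$. We fix a sample for which the bound on $\tau(G)$ holds and neither failure occurs. We then add isolated vertices to $G$ until each part has size $n$.

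Now $G$ is $(O(d/n),\lambda_0)$-thin, where
\[
\lambda_0=O(\alpha q\log^4n)=O\bigl(\sqrt{d/\lambda}\,\log^4n\bigr)=O(\lambda^2\log^4n),
\]
because $d\le\lambda^5$. If $\lambda=d^{1/3}$, we use instead the value $\lambda_0=3q\le6\lambda^2$ that $G$ inherits from $X$. In both cases, Lemma~\ref{lem:thin} gives the bound on $\tau_G(m)$. \qed
\end{proof}

We can now bound the number of rounds. Note that $\sqrt{dM/n}=d/\sqrt g$. By Lemmas~\ref{lem:count} and~\ref{lem:hard}, every semiring algorithm for $G$ on $p$ processors with $O(M)$ memory takes
\begin{equation}
\label{eq:main}
\Omega\left(\frac gp\cdot\frac{\sqrt{d/\lambda}}{d/(\lambda^2\sqrt g)+L^4}\right)
\end{equation}
rounds. It remains to choose $\lambda$.

\subsection{Memory at Least $nd^{1/3}$}
Take $\lambda=d^{1/3}$, so that $\sqrt{d/\lambda}=d/\lambda^2=d^{1/3}$ and $L=\log d$. The second fraction in \eqref{eq:main} is then at least half of $\min\{\sqrt g,\ d^{1/3}/\log^4d\}$. If $M\ge nd^{1/3}\log^8d$, the minimum is $\sqrt g$. At least one round is always needed, so the bound matches the block algorithm of Theorem~\ref{thm:upper}. We have proved the following.

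\begin{theorem}
\label{thm:few}
For every sufficiently large $d$ and every $\nu\ge\nu_0$, there is a $d$-sparse pattern with $n=d^{\Theta(\nu)}$ such that, for all $p$ and $M$, every semiring algorithm on $p$ processors with $O(M)$ memory takes
\[
\Omega\left(\frac gp\cdot\min\Bigl\{\sqrt g,\ \frac{d^{1/3}}{\log^4d}\Bigr\}\right)
\]
rounds, where $g=nd/M$. For these $n$, if $nd^{1/3}\log^8d\le M\le nd$ and $p\ge g$, the worst-case round complexity of semiring algorithms is $\Theta(\lceil g^{3/2}/p\rceil)$. In particular, it is $\Theta(\sqrt p)$ for $p\le d^{2/3}/\log^8d$ processors with $\Theta(nd/p)$ memory.
\end{theorem}

Now let $p=d$. The lower bound is $O(1)$ only if $g=O(d^{2/3}\log^4d)$, and the block algorithm takes $O(1)$ rounds when $g=d^{2/3}$.

\begin{corollary}
\label{cor:const}
With $d$ processors, $O(nd^{1/3})$ memory per processor suffices for $d$-sparse multiplication in $O(1)$ rounds. For the patterns of Theorem~\ref{thm:few}, every semiring algorithm on $d$ processors that takes $O(1)$ rounds needs $\Omega(nd^{1/3}/\log^4d)$ memory per processor.
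\end{corollary}

\subsection{$d$ Processors with $O(n)$ Memory}
With less memory it pays to keep more vertices of $X$. Let the total memory be linear, so that $g=p$, and let $p\ge d^{2/3}$. Take
\[
\lambda=\max\{d^{1/2}p^{-1/4},\ d^{1/5}\},
\]
which lies in the range allowed by Lemma~\ref{lem:hard}. Then $d/(\lambda^2\sqrt g)\le1$ and $\sqrt{d/\lambda}=\min\{d^{1/4}p^{1/8},d^{2/5}\}$. Substituting these in \eqref{eq:main} gives the next theorem.

\begin{theorem}
\label{thm:d}
For every sufficiently large $d$, every $p\ge d^{2/3}$ and every $\nu\ge\nu_0$, there is a $d$-sparse pattern with $n=d^{\Theta(\nu)}$ for which every semiring algorithm on $p$ processors with $O(nd/p)$ memory takes
\[
\Omega\bigl(\min\{d^{1/4}p^{1/8},\ d^{2/5}\}/\log^4n\bigr)
\]
rounds. In particular, $d$ processors with $O(n)$ memory need $\Omega(d^{3/8}/\log^4n)$ rounds.
\end{theorem}

The algorithm of Corollary~\ref{cor:const} moves $O(nd^{1/3})$ words per processor, which is the traffic of only $O(d^{1/3})$ rounds with $n$ words each. Hence, for $n$ polynomial in $d$, the limit on memory costs a polynomial factor beyond the limit on bandwidth.

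\section{Multiplication with Many Processors}
\label{sec:many}
Finally, we consider processors whose memory is a small power of $n$. No sampling is needed in this case. We cut a subgraph into pieces of small radius by ball growing~\cite{Awe}, and use the local acyclicity of $X$, which Lubotzky and Meshulam~\cite{LM} studied as an analogue of high girth.

\begin{lemma}
\label{lem:ball}
The graph $X$ of Fact~\ref{fact:ram} satisfies $\tau_X(m)\le m^{1+4/r}$.
\end{lemma}
\begin{proof}
We first claim that a set of triangles whose vertices lie within distance $r-1$ of a vertex $v$ has no more triangles than edges. Fix a lift $\tilde v$ of $v$ to the covering complex. Every vertex of these triangles has a lift within distance $r-1$ of $\tilde v$, and this is its only lift within distance $r$. Hence the triangles lift to an isomorphic subcomplex. A contractible two-dimensional complex has no nonzero $2$-cycle. So the boundaries of the lifted triangles are linearly independent in the space spanned by their edges, and the claim follows.

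Now take a subgraph with at most $m$ edges. It has at most $m^2$ triangles. Put $\gamma=m^{2/(r-1)}\le m^{4/r}$, and repeat the following while triangles remain. Choose a remaining triangle. Let $B_j$ be the set of triangles that can be reached from it in at most $j$ steps, where a step leads to a remaining triangle that shares an edge with the current one. Some $j\le r-2$ satisfies $|B_{j+1}|\le\gamma|B_j|$, since otherwise $|B_{r-1}|>m^2$. Record $B_j$ and delete the triangles of $B_{j+1}$.

The recorded sets contain at least a $1/\gamma$ fraction of the triangles, and no two of them use a common edge. The vertices of a recorded set lie within distance $j+1\le r-1$ of one vertex. By the claim, the recorded sets contain at most $m$ triangles in total. \qed
\end{proof}

Choose a prime $q$ with $\sqrt d/4\le q\le\sqrt d/2$. Then $D\le d$, so $X$ itself is a $d$-sparse pattern with $n=N$ and $\tau(X)=\Omega(nd^{3/2})$. Let $d^{3/2}\le M\le n^\delta$ and $m=O(M)$. For large $d$ we have $m\le n^{2\delta}$, and therefore $m^{4/r}\le q^{8\delta/c_0}\le d^{4\delta/c_0}$. By Lemmas~\ref{lem:count} and~\ref{lem:ball}, a semiring algorithm with linear total memory takes $\Omega(d^{1/2-4\delta/c_0})$ rounds. The cluster algorithm of Theorem~\ref{thm:upper} takes $O(\sqrt d)$ rounds. Since $d^{1/\log d}=2$, we arrive at our last theorem.

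\begin{theorem}
\label{thm:many}
For every sufficiently large $d$ and every $\nu\ge\nu_0$, there is an $n=d^{\Theta(\nu)}$ with the following property. If $\delta\le1$ and $d^{3/2}\le M\le n^\delta$, then the worst-case round complexity of $d$-sparse multiplication by semiring algorithms, on $\Theta(nd/M)$ processors with $\Theta(M)$ memory, is $\Omega(d^{1/2-O(\delta)})$ and $O(\sqrt d)$. For $d^{3/2}\le M\le n^{1/\log d}$ it is $\Theta(\sqrt d)$.
\end{theorem}

\end{document}
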